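# A Worst-Case Square-Root Limit on Computationally Efficient Robust Control under One Time-Varying Parameter, unless PSPACE ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much uncertainty a computationally efficient controller can be guaranteed to tolerate when offline computation is unlimited. The plants are linear and discrete-time, with rational data, a measured state and one time-varying scalar parameter $\delta_k$ that enters affinely. Some causal policy is assumed to stabilize the plant for $|\delta_k|\le1$, with decay rate $1-\lambda$ and overshoot $\Gamma$. A deterministic finite-precision controller is called efficient if its storage and its work per sample are polynomial in the length of the plant data, $\Gamma$ and $1/\lambda$. A linear gain always keeps the state bounded for $|\delta_k|\le\lambda^{1/2}$. For each fixed $0\le\alpha<1/2$, it is proved that all such plants have efficient controllers keeping the state bounded for $|\delta_k|\le\lambda^{\alpha}$ if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. Unless this inclusion holds, no efficient robust model predictive control (RMPC) scheme improves on the worst-case exponent of a linear gain. The associated feasibility problem is PSPACE-complete. For constrained plants with only additive disturbances, a similar lower bound is proved with an inverse-polynomial gap in the disturbance level.

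## I. Introduction

Robust model predictive control (RMPC) selects each input by solving an optimization problem that accounts for every admissible realization of the uncertainty. The input must be ready within one sampling period, so the design of an RMPC scheme is largely a trade between online effort and conservatism.

Feedback min-max MPC [2] is exact, but its scenario tree grows exponentially with the horizon. Explicit solutions [3] exchange this effort for storage. Tube methods [4], affine feedback parameterizations [5] and linear matrix inequality (LMI) methods [6], [7] obtain smaller problems by restricting the policy or relaxing the uncertainty. Georgiou, Tahir, Jaimoukha and Evangelou [1] reduce the online burden of an LMI scheme by merging its constraints and by computing linearization points offline, to be stored in a look-up table. They assess conservatism by enlarging the range of an uncertain parameter until feasibility is lost. Their work raises a general question: can enough offline computation always produce a cheap online controller that tolerates nearly as much uncertainty as the best policy?

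Known complexity results for linear plants do not answer this. Approximating the joint spectral radius [8], verifying control invariance [9] and deciding stability of an MPC loop [10] are intractable, but these are offline tasks. Other negative results concern particular classes of Lyapunov functions [11] or of feedback laws [12], [13]. The closest precedent known to us is due to Papadimitriou and Tsitsiklis [14]. They gave complexity-theoretic evidence that optimal policies for *partially observed* Markov decision processes have no efficient online implementation, whatever is precomputed. Here the state is measured, the dynamics are linear, the value functions are convex, and only boundedness is required.

This paper makes three contributions.

1. For plants with one time-varying parameter, the fraction of the uncertainty that efficient digital controllers can always tolerate is shown to have exponent exactly $1/2$ in the decay margin $\lambda$, provided $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$. This assumption is also necessary (Theorem 1).
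2. The corresponding offline feasibility problem is PSPACE-complete, with the same gap (Theorem 6).
3. Online hardness persists for a known plant with an additive disturbance and a terminal constraint, although the gap proved there is only inverse-polynomial (Theorem 7).

The lower bounds are worst-case statements about families of growing state and input dimension.

Several ingredients are borrowed. The linear gain comes from the known link between multiplicative noise and parametric robustness [15], [16]. The lower bound uses games against nature [17], interactive proofs [18], [19], and the replication argument of binomial option pricing [20]; see [21] for related hardness results in pricing. The new step is to embed these in a stabilizable linear plant, so that a very small parameter variation forces any successful controller to solve a PSPACE-complete problem online.

Section II states the problem and the main theorem. Section III constructs controllers, and Section IV proves the lower bound. Section V treats feasibility and additive disturbances. Section VI gives an example, and Section VII concludes.

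Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, $|\cdot|$ is the Euclidean norm, and $|x|_P^2=x^TPx$. The size of a Boolean circuit is its number of gates, including inputs and outputs. PSPACE is the class of languages decidable in polynomial space, and P/poly is the class with polynomial-size circuits [22]. The inclusion $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ is believed to be false, since it would collapse the polynomial hierarchy [23].

We fix a PSPACE-complete language over the alphabet $\{\pm1\}$. We write $\chi(y)=1$ if $y$ belongs to it and $\chi(y)=-1$ otherwise, and $\chi_\ell$ is the restriction of $\chi$ to words of length $\ell$.

A function $F$ on $\{\pm1\}^M$ is identified with its multilinear extension $F(\sigma)=\sum_\tau F(\tau)\prod_j(1+\tau_j\sigma_j)/2$. Since $|1+t|/2+|1-t|/2=\max\{1,|t|\}$,

$$|F(\sigma)|\le\theta^M\max_{\tau\in\{\pm1\}^M}|F(\tau)|\qquad\text{if }\|\sigma\|\le\theta,\ \theta\ge1. \tag{1}$$

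We use the theorem IP = PSPACE in its public-coin form with perfect completeness.

**Lemma 1** ([18], [19]; see [22, Ch. 8]). *For every language in PSPACE and every input length, one can construct, in time polynomial in that length, an ordered list of further bits, each marked as a coin or a prover bit, and a Boolean circuit (the verifier) that reads the input and these bits. Let the coins be independent and uniform, and let each prover bit depend on the input and the earlier bits. Then the largest achievable acceptance probability is $1$ for inputs in the language and at most $1/3$ for all others.*

## II. Problem Statement

### A. System Description

Consider the plant

$$x_{k+1}=A(\delta_k)x_k+B(\delta_k)u_k,\qquad A(\delta)=A_0+\delta A_1,\quad B(\delta)=B_0+\delta B_1, \tag{2}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^{n_u}$ and rational matrices. This is the model of [1] with $\Delta_k=\delta_kI$, $A_1=B_pC_q$, $B_1=B_pD_{qu}$ and no disturbance. The parameter may vary arbitrarily in time.

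A *causal policy* assigns $u_k$ as any function of $x_0,\delta_0,\dots,\delta_{k-1}$. Let $\Gamma\ge1$ and $1/\lambda\ge2$ be integers. The plant is *$(\Gamma,\lambda)$-stabilizable* if some causal policy achieves

$$\max\{\|x_k\|,\|u_k\|\}\le\Gamma(1-\lambda)^k\|x_0\| \tag{3}$$

for all $k$, all $x_0$ and all sequences with $|\delta_k|\le1$.

The *scale* $S$ of the problem is $\Gamma+1/\lambda$ plus the number of bits needed to list all entries of the four matrices. We also put

$$\mu=1+\|A_0\|+\|A_1\|+\|B_0\|+\|B_1\|.$$

### B. Digital Controllers

A *digital controller of size $s$* has a word length $b\le s$, a fixed initial memory, and a Boolean circuit $C_k$ of size at most $s$ for each time $k$. Its numbers are the multiples of $2^{-b}$ in $[-2^b,2^b]$. The measurement $\hat x_k$ is obtained by clipping each entry of $x_k$ to this interval and rounding down. The circuit $C_k$ maps $\hat x_k$ and the memory to $u_k$ and the new memory.

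The circuits may depend on the plant in any way, so offline computation is free. A deterministic program with polynomial running time and polynomial storage is simulated by a polynomial-size circuit [22]. The definition therefore covers finite-precision implementations of online solvers, look-up tables and neural networks.

A controller or policy *tolerates radius $r$* if $\sup_k\|x_k\|<\infty$ whenever $\|x_0\|\le1$ and $|\delta_k|\le r$ for all $k$. Any scheme that enforces bounded state constraints from these initial states has this property.

### C. Efficient RMPC Problem

For $\alpha\ge0$, consider the following assertion.

> $E(\alpha)$: There is a polynomial $p$ such that every $(\Gamma,\lambda)$-stabilizable plant (2) has a digital controller of size at most $p(S)$ that tolerates radius $\lambda^\alpha$.

Thus $E(0)$ says that efficient control is always possible for the full uncertainty range, and a larger $\alpha$ allows more conservatism. The size may grow polynomially with the settling time, so long prediction horizons are permitted.

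**Theorem 1.** *(i) $E(\alpha)$ holds for every $\alpha\ge1/2$.*

*(ii) For every $0\le\alpha<1/2$, $E(\alpha)$ holds if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. This equivalence remains true if only plants with $B_1=0$ are considered.*

The proof is completed at the end of Section IV.

## III. Linear and Min-Max Controllers

This section proves the two positive statements. The first follows the multiplicative-noise approach of [15], [16].

**Theorem 2.** *For a $(\Gamma,\lambda)$-stabilizable plant there are matrices $K$ and $P\succeq I$ such that*

$$|(A(\delta)+B(\delta)K)x|_P\le(1-\lambda/4)|x|_P\qquad\text{for all }x\text{ and }|\delta|\le\sqrt\lambda. \tag{4}$$

*Moreover, a digital controller of size $\mathrm{poly}(S)$ tolerates radius $\sqrt\lambda$.*

*Proof.* Put $\beta=(1-\lambda)^{-3/2}$ and $P_0=0$, and define

$$|x|_{P_{t+1}}^2=\min_u\Big\{|x|^2+|u|^2+\beta|A_0x+B_0u|_{P_t}^2+\beta|A_1x+B_1u|_{P_t}^2\Big\}.$$

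By dynamic programming, $|x_0|_{P_t}^2$ is the minimum over causal policies of $\mathbb E\sum_{k<t}\beta^k(|x_k|^2+|u_k|^2)$ when the $\delta_k$ are independent uniform signs. Hence $P_t$ is nondecreasing. By (3) and $\sum_k(1-\lambda)^{k/2}\le2/\lambda$,

$$P_t\preceq cI,\qquad c=2(n+n_u)\Gamma^2/\lambda.$$

The recursion is continuous in $P_t\succeq0$, so the limit $P$ is a fixed point. Let $u=Kx$ be the minimizer at $P$, and put $F_i=A_i+B_iK$. Then $I+K^TK\preceq P\preceq cI$ and

$$|F_0x|_P^2+|F_1x|_P^2\le(1-\lambda)^{3/2}|x|_P^2.$$

For $\delta^2\le\lambda$, the Cauchy–Schwarz inequality gives

$$|F_0x+\delta F_1x|_P^2\le(1+\lambda)(1-\lambda)^{3/2}|x|_P^2\le(1-\lambda)^{1/2}|x|_P^2,$$

which implies (4).

The ellipsoid $|x|_P\le\sqrt{cn}$ contains the unit cube. By (4), it stays invariant under any input with $\|u-Kx\|\le\lambda/(4\mu)$. On this ellipsoid $\|x\|\le\sqrt{cn}$, and the entries of $K$ have modulus at most $\sqrt c$. The required accuracy is therefore achieved by one matrix-vector product with word length $O(\log(cn\mu/\lambda))$. ∎

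The second controller is a rounded, shrinking-horizon version of min-max MPC [2], [3]. Let $N=\lceil\log_2(2\Gamma)\rceil/\lambda$ and $V_0(x)=\|x\|$. For $1\le t\le N$, define

$$Q_t(x,u)=\max\Big\{\frac{\|x\|}{2\Gamma},\ \frac{\|u\|}{2\Gamma},\ \max_{\delta=\pm1}V_{t-1}\big(A(\delta)x+B(\delta)u\big)\Big\},\qquad V_t(x)=\min_uQ_t(x,u). \tag{5}$$

**Theorem 3.** *Every $(\Gamma,\lambda)$-stabilizable plant has a digital controller that keeps $\|x_k\|,\|u_k\|\le2\Gamma$ whenever $\|x_0\|\le1$ and $|\delta_k|\le1$. Its input is computable in space $\mathrm{poly}(S)$. If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, the controller can be taken of size $\mathrm{poly}(S)$.*

*Proof.* We first approximate (5) for an arbitrary plant. By induction, $Q_t$ and $V_t$ are norms, and $Q_t(x,u)\le\mu^t\max\{\|x\|,\|u\|\}$. Both are therefore $\mu^N$-Lipschitz, and every minimizer in (5) satisfies $\|u\|\le2\Gamma\mu^N\|x\|$.

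Define $\tilde V_t$ by the same recursion, with $u$ restricted to the points of $2^{-b}\mathbb Z^{n_u}$ in this range. Rounding a minimizer towards zero gives, by induction,

$$V_t\le\tilde V_t\le V_t+t\mu^N2^{-b}. \tag{6}$$

The first grid minimizer $\tilde u_t(x)$ in lexicographic order satisfies $Q_t(x,\tilde u_t(x))\le\tilde V_t(x)$. For $x$ in the digital format, both $\tilde V_t(x)$ and $\tilde u_t(x)$ can be computed exactly by depth-first enumeration. The depth is at most $N$, and each level adds polynomially many bits to the numbers involved. The space used is thus $\mathrm{poly}(S,b)$.

Now assume (3). Since $\Gamma(1-\lambda)^N\le1/2$, the stabilizing policy shows that $V_N(x)\le\|x\|/2$. Choose $b=\mathrm{poly}(S)$ so that $2^b\ge2\Gamma$ and

$$\tau:=(N+2)\mu^N2^{-b}\le\frac1{2N}.$$

At time $k$, put $t=N-(k\bmod N)$ and apply $u_k=\tilde u_t(\hat x_k)$. If no clipping occurs, convexity in $\delta_k$, the Lipschitz bounds and (6) give

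$$V_{t-1}(x_{k+1})\le Q_t(x_k,u_k)\le V_t(x_k)+\tau.$$

Start from $\|x_0\|\le1$, so that $V_N(x_0)\le1/2$. By induction, $V_t$ and $Q_t$ remain at most $1$ during the first $N$ steps. Hence $\|x_k\|,\|u_k\|\le2\Gamma$, no clipping occurs, and $\|x_N\|\le1$. The argument then repeats.

Each bit of $\tilde u_t(\hat x)$ is a PSPACE predicate of the plant data, $\hat x$, the bit position, and the integers $\Gamma,1/\lambda,b,t$ written in unary. If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, this predicate has polynomial-size circuits, which gives the last claim. ∎

**Remark 1.** Both proofs also give exponential convergence to a neighbourhood of the origin, and this neighbourhood shrinks geometrically as the word length grows. Only boundedness is required in $E(\alpha)$ because this makes the lower bound stronger.

## IV. Lower Bound on the Online Computation

We first describe a game in which one real decision must have the sign $\chi(y)$. We then build a plant that plays the game repeatedly, with the uncertainty as the opponent.

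### A. A Hedging Game

A *game* consists of a number of rounds $M\ge2$, a nonempty set $\mathcal I\subseteq\{1,\dots,M\}$ of hedged rounds, and a polynomial

$$g(\sigma)=g_0+\sum_jg_j\sigma_j+\sum_{i<j}g_{ij}\sigma_i\sigma_j$$

with coefficients in $\frac14\mathbb Z$. Let $G\ge1$ be an integer bounding the sum of their absolute values.

In round $j$, the controller first chooses $v_j\in\mathbb R$ if $j\in\mathcal I$. The opponent then chooses $\sigma_j=\pm1$. The opponent's payoff is

$$\Pi=g(\sigma)-\sum_{j\in\mathcal I}v_j\sigma_j. \tag{7}$$

Define $J_j(\sigma_1,\dots,\sigma_j)$ backwards from $J_M=g$. If $j\in\mathcal I$, then $J_{j-1}$ is the average of $J_j$ over $\sigma_j=\pm1$. Otherwise it is the maximum. For $j\in\mathcal I$, put

$$v_j^*(\sigma_1,\dots,\sigma_{j-1})=\tfrac12\big(J_j(\sigma_1,\dots,\sigma_{j-1},1)-J_j(\sigma_1,\dots,\sigma_{j-1},-1)\big).$$

As in [20], hedging turns a worst case into an average.

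**Lemma 2.** *(i) The choice $v_j=v_j^*$ satisfies $|v_j^*|\le G$ and guarantees $-(M+1)G\le\Pi\le J_0$.*

*(ii) After any first $j\ge0$ rounds, and whatever the controller does later, the opponent can guarantee*

$$\Pi\ge J_j(\sigma_1,\dots,\sigma_j)-\sum_{i\in\mathcal I,\ i\le j}v_i\sigma_i.$$

*Proof.* Let $\Pi_j$ denote the right-hand side in (ii), so that $\Pi_0=J_0$ and $\Pi_M=\Pi$. For $j\in\mathcal I$,

$$\Pi_j-\Pi_{j-1}=(v_j^*-v_j)\sigma_j.$$

For $j\notin\mathcal I$, the increment is $J_j-J_{j-1}\le0$, and it vanishes for a maximizing sign. Thus $v^*$ makes every increment nonpositive, while the opponent can always make every increment nonnegative. The remaining bounds follow from $|J_j|\le G$. ∎

**Lemma 3.** *For each $\ell\ge1$, one can construct in time $\mathrm{poly}(\ell)$ a game with $M,G\le\mathrm{poly}(\ell)$, $|\mathcal I|\ge2$ and first hedged round $\ell+1$, such that for all $y\in\{\pm1\}^\ell$,*

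$$J_{\ell+1}(y,\chi(y))=1,\qquad J_{\ell+1}(y,-\chi(y))\le1/3. \tag{8}$$

*In particular, $J_0\le2/3$.*

*Proof.* Apply Lemma 1 to the PSPACE language $\{(y,c):c=\chi(y)\}$. Rounds $1,\dots,\ell$ carry $y$, and round $\ell+1$ carries $c$. The next rounds carry the bits of the protocol, padded to contain at least one coin. The hedged rounds are round $\ell+1$ and the coins.

Write the verifier with NAND gates, and append one unhedged round for the claimed output of each gate. In $0/1$ variables, consider a gate with inputs $a_1,a_2$ and claimed output $1-z$. Its penalty [24]

$$a_1a_2-2a_1z-2a_2z+3z$$

is zero if the claim is right and at least $1$ otherwise. Let $g$ be the claimed output of the verifier minus the sum of all penalties. Substitute $(1+\sigma_j)/2$ for each bit and use $\sigma_j^2=1$. This gives a polynomial of the required form.

If all gate claims are right, $g$ equals the verdict, $0$ or $1$. Otherwise $g\le0$. Maximizing over the gate rounds therefore returns the verdict. It follows that $J_{\ell+1}(y,c)$ is the largest acceptance probability, which proves (8). Finally, $J_\ell(y)\le(1+1/3)/2$ for every $y$. ∎

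### B. Realization by an Uncertain Plant

Fix a game and an integer $R\ge1$. Define

$$\epsilon=\frac1{(M+2)G},\qquad H=\frac{72M}{\epsilon},\qquad T=R^2H,\qquad L=M(T+2)+1,$$

$$\lambda=\frac{\epsilon}{48L},\qquad\Gamma=40MG. \tag{9}$$

Let $\omega$ be a multiple of $1/H$ with $|\omega-\pi/2|\le1/H$. With $\mathrm i=\sqrt{-1}$, put

$$a=\frac{\omega}{RH},\qquad\kappa=\operatorname{Im}\Big(1+\frac{\mathrm i\omega}{T}\Big)^T,\qquad\psi(\delta_1,\dots,\delta_T)=\frac1\kappa\operatorname{Im}\prod_{t=1}^T(1+\mathrm ia\delta_t).$$

The next lemma shows that $\psi$ has almost the same range at radius $1/R$ as at radius $1$. It uses a number of steps proportional to $R^2$, which is the source of the square root.

**Lemma 4.** *If $\delta_t=\pm1/R$ for all $t$, with a common sign, then $\psi=\pm1$. If $|\delta_t|\le1$ for all $t$, then every partial product has modulus at most $e^{2/H}$. Moreover $\kappa\ge e^{-1/H}$, so that $|\psi|\le e^{3/H}$ in that case.*

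*Proof.* The number $(1+\mathrm i\omega/T)^T$ has modulus at least $1$ and argument $\varphi=T\arctan(\omega/T)$. Since $\omega\le2$ and $T\ge H\ge4$,

$$|\varphi-\pi/2|\le\frac1H+\frac{\omega^3}{3T^2}\le\frac2H.$$

Hence $\kappa\ge\cos(2/H)\ge1-2/H^2\ge e^{-1/H}$. The first claim follows from $a/R=\omega/T$ and complex conjugation. The second follows from $(1+a^2)^{T/2}\le e^{\omega^2/(2H)}\le e^{2/H}$. ∎

A *block* consists of real registers $m,z_1,\dots,z_M,h$ and complex registers $\xi,\eta$, and so has real dimension $M+6$. The input has one component $u^{(j)}$ for each $j\in\mathcal I$, and we set $u^{(j)}=0$ for other $j$.

Consider the following list of $L$ instructions, each of which leaves unmentioned registers unchanged. For $j=1,\dots,M$ in turn:

1. *Load* (one step): $\ \xi\leftarrow m,\quad\eta\leftarrow g_jm+\sum_{i<j}g_{ij}z_i-u^{(j)}$.
2. *Rotate* ($T$ steps): $\ (\xi,\eta)\leftarrow(1+\mathrm ia\delta)(\xi,\eta)$.
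3. *Store* (one step): $\ z_j\leftarrow\kappa^{-1}\operatorname{Im}\xi,\quad h\leftarrow h+\kappa^{-1}\operatorname{Im}\eta$.

The last instruction, *Close*, performs $m\leftarrow m+\epsilon\big(h+(g_0-\tfrac34)m\big)$ and sets all other registers to zero.

The plant has $L$ blocks, and both blocks and instructions are numbered $0,\dots,L-1$. Block $t+1\pmod L$ at time $k+1$ is obtained by applying instruction $t$ to block $t$ at time $k$, using $\delta_k$ and $u_k$. This is a plant of the form (2) with $B_1=0$ and $n=L(M+6)$. Its data are rational and can be written down in time $\mathrm{poly}(M,G,R)$.

We call the contents that start in a given block, followed around the cycle, a *track*. Tracks do not interact, and at any time different tracks use different input components.

Suppose that a track enters block $0$ with all registers zero except $m$, and receives $u^{(j)}=mv_j$ at its load steps. Let $\sigma_j$ be the value of $\psi$ on the $T$ parameter values met during its $j$th rotation. The loaded values of $\xi$ and $\eta$ are real, so rotating and storing multiplies them by $\sigma_j$. Therefore $z_j=m\sigma_j$, and $h=m(\Pi-g_0)$ just before closing. The track returns to block $0$ with all registers zero except

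$$m^+=\big(1+\epsilon(\Pi-\tfrac34)\big)\,m, \tag{10}$$

where $\Pi$ is given by (7), now for real $\sigma$.

**Theorem 4.** *If $J_0\le2/3$, this plant is $(\Gamma,\lambda)$-stabilizable with the constants in (9).*

*Proof.* Give each track zero input until its first closing step. Afterwards use $u^{(j)}=m\,v_j^*(\sigma_1,\dots,\sigma_{j-1})$, with $v_j^*$ extended multilinearly. This policy is causal and homogeneous, so we may assume $\|x_0\|\le1$.

Under this policy the factor in (10) is multilinear in $\sigma$. By Lemma 2(i), it lies in $[0,1-\epsilon/12]$ on $\{\pm1\}^M$. By Lemma 4, $\|\sigma\|\le\theta:=e^{3/H}$, and $\theta^M=e^{\epsilon/24}<1.1$. Inequality (1) now gives

$$|m^+|\le e^{-\epsilon/24}|m|\le(1-\lambda)^L|m|,$$

where the last step uses $1-\lambda\ge e^{-2\lambda}$.

It remains to bound the transients. Before the first closing step, Lemma 4 gives

$$|m|\le1,\qquad|z_j|,|\xi|\le2,\qquad|\eta|\le3G,\qquad|h|\le1+3MG.$$

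That step occurs within $L$ samples and leaves $|m|\le4$. During each later cycle,

$$|z_j|,|\xi|\le2|m|,\qquad|u^{(j)}|\le2G|m|,\qquad|\eta|\le5G|m|,\qquad|h|\le5MG|m|.$$

If $i$ of these later cycles have been completed by time $k$, then $k<(i+2)L$. Since $(1-\lambda)^{2L}\ge1/2$, every register and input is at most

$$20MG(1-\lambda)^{iL}\le40MG(1-\lambda)^k.$$

The final bound also holds before the first closing step, which proves (3). ∎

### C. From a Controller to a Circuit

Let $\Sigma_{\ell,R}$ be the plant built from the game of Lemma 3. By Theorem 4 it is $(\Gamma,\lambda)$-stabilizable, with scale $S\le\mathrm{poly}(\ell,R)$. It depends on the length $\ell$ but not on any word $y$. The word is supplied online by the uncertainty.

**Theorem 5.** *If a digital controller of size $s$ tolerates radius $1/R$ on $\Sigma_{\ell,R}$, then $\chi_\ell$ has a Boolean circuit of size $\mathrm{poly}(\ell,R,s)$.*

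*Proof.* Let $x_0$ have $m=1$ in block $0$ and zeros elsewhere, and follow that track. During its $j$th rotation take $\delta_k=\sigma_j/R$ with $\sigma_j=\pm1$. At all other steps take $\delta_k=0$.

By Lemma 4, each cycle with $m>0$ is an exact play of the game, with $v_j=u^{(j)}/m$. The sign $\sigma_j$ can be chosen after $u^{(j)}$ has been applied. Since the controller is deterministic, any such adaptive choice produces one admissible parameter sequence.

The *configuration* at the start of a cycle consists of the time, the whole plant state and the controller memory. Together with $y=(\sigma_1,\dots,\sigma_\ell)$, it determines the input $U(y)$ that the track receives in round $\ell+1$. Call the configuration *correct* if $\chi(y)U(y)>0$ for every $y$.

Suppose that $m>0$, and that either the configuration is not correct or $m\ge2^{s+4}$. Since $|U(y)|\le2^s$, in both cases some $y$ satisfies $\chi(y)U(y)/m\le1/16$. The opponent plays this $y$, then $\sigma_{\ell+1}=\chi(y)$, and then follows Lemma 2(ii). By (8), $\Pi\ge15/16$, so (10) gives

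$$m^+\ge(1+\epsilon/6)\,m\ge2^{\epsilon/6}m.$$

Let the opponent repeat this for as long as possible, and put $i_0=6(s+4)/\epsilon$. If none of the first $i_0$ configurations is correct, then $m$ reaches $2^{s+4}$ and afterwards grows forever. This contradicts boundedness. Hence a correct configuration is reached before time $i_0L$.

Let $D$ be the product of the denominators in the plant data. Along all trajectories considered, the entries of $x_k$ have denominators dividing $2^b(RD)^k$ and modulus at most $2^b\mu^k$. For $k\le(i_0+1)L$, they therefore have $\mathrm{poly}(\ell,R,s)$ bits.

Hard-wire the correct configuration into a circuit. On input $y$, the circuit simulates the closed loop for at most $L$ steps, using exact rational arithmetic for the plant and the measurement, and copies of the $C_k$ for the controller. It outputs the sign of $U(y)$, which is $\chi(y)$. Its size is $\mathrm{poly}(\ell,R,s)$. ∎

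*Proof of Theorem 1.* Part (i) follows from Theorem 2. If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, Theorem 3 gives $E(0)$, and hence every $E(\alpha)$.

Conversely, fix $\alpha<1/2$ and an integer $d\ge1/(1-2\alpha)$. For the game of Lemma 3, put

$$q=96MH/\epsilon,\qquad R=q^d. \tag{11}$$

Both are at most $\mathrm{poly}(\ell)$. Since $L\le2MT$, definition (9) gives $1/\lambda\le qR^2$. Therefore

$$\lambda^{-\alpha}\le q^{\alpha(1+2d)}\le q^d=R,$$

that is, $\lambda^\alpha\ge1/R$.

If $E(\alpha)$ holds, even just for plants with $B_1=0$, then $\Sigma_{\ell,R}$ has a controller of size $\mathrm{poly}(\ell)$ that tolerates radius $1/R$. By Theorem 5, $\chi$ has polynomial-size circuits. Since $\chi$ is PSPACE-complete, $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. ∎

**Remark 2.** Theorem 5 is unconditional and assumes nothing about the structure of the controller. It applies to a digital implementation of the scheme in [1], with any horizon and any subdivision of the state space. The solver time and the length of the look-up table both count towards $s$.

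**Remark 3.** A stronger assumption narrows the threshold. Suppose that $\chi_\ell$ needs circuits of size $2^{\ell^c}$ for some $c>0$ and all large $\ell$. Take $R=\lceil2^{\ell^{c/2}}\rceil$ in Theorem 5. Then controllers of size $\mathrm{poly}(S)$ already fail at radius

$$1/R\le\sqrt{q\lambda}\le\sqrt\lambda\,\big(\log(1/\lambda)\big)^{O(1)}.$$

## V. Feasibility Analysis

We now turn to the offline question of whether any policy succeeds, regardless of its cost.

**Theorem 6.** *Fix $0\le\alpha<1/2$. Given a plant (2), and $\Gamma$ and $1/\lambda$ in unary, it is PSPACE-complete to distinguish between the following cases:*

*(a) the plant is $(\Gamma,\lambda)$-stabilizable;*

*(b) no causal policy tolerates radius $\lambda^\alpha$.*

*Proof.* For membership, choose $b$ so that the error in (6) is at most $1/4$. Accept if $\tilde V_N(x)\le3/4$ at every vertex $x$ of the unit cube. This test uses polynomial space.

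In case (a), $V_N(x)\le\|x\|/2$, so the test accepts. Whenever it accepts, convexity gives $V_N(x)\le\frac34\|x\|$ for all $x$. The exact minimizers in (5), used periodically, then tolerate radius $1$. Hence the test rejects in case (b).

For hardness, take a word $y$ of length $\ell$. In the game of Lemma 3, substitute $(\sigma_1,\dots,\sigma_{\ell+1})=(y,1)$ into $g$ and remove $\ell+1$ from $\mathcal I$. The bound $G$ remains valid. By (8), the new game has $J_0=1$ if $\chi(y)=1$, and $J_0\le1/3$ otherwise. Build its plant with $R$ as in (11).

If $\chi(y)=-1$, Theorem 4 gives (a). If $\chi(y)=1$, Lemma 2(ii) with $j=0$ and (10) let the uncertainty force $m^+\ge(1+\epsilon/4)m$ in every cycle. This works against every causal policy at radius $1/R\le\lambda^\alpha$, which gives (b). Since PSPACE is closed under complement, hardness follows. ∎

The same game applies to a known plant with an additive disturbance. Consider the finite-horizon problem

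$$x_{k+1}=Ax_k+B_uu_k+B_ww_k,\qquad x_0=0,\qquad\hat C_fx_N\le\bar f_N, \tag{12}$$

where $w_k$ is scalar.

**Theorem 7.** *For each $\ell$, one can construct in time $\mathrm{poly}(\ell)$ an instance of (12) with $N\le\mathrm{poly}(\ell)$, and a number $\epsilon\ge1/\mathrm{poly}(\ell)$, such that:*

*(i) a causal state feedback satisfies the constraint for all $|w_k|\le1$;*

*(ii) if a digital controller of size $s$ satisfies it for all $|w_k|\le1-\epsilon/8$, then $\chi_\ell$ has a circuit of size $\mathrm{poly}(\ell,s)$.*

*Moreover, deciding whether a given instance of (12) has property (i) is PSPACE-hard.*

*Proof.* Take the game of Lemma 3, with $\epsilon=1/((M+2)G)$, and let $N=M+2$. Let the plant be a shift register that records the last $N$ inputs and disturbances. For $j\in\mathcal I$, let $v_j$ be the first entry of $u_j$. Define

$$\Phi(v,w)=\sum_{j\in\mathcal I}|v_j-Gw_j|+\sum_{j=1}^Mg_jw_j+\sum_{i<j}\big|\,|g_{ij}|w_i+g_{ij}w_j\big|,$$

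$$C=|\mathcal I|\,G+\sum_{i<j}|g_{ij}|-g_0.$$

The function $\Phi$ is convex and positively homogeneous, and $C+1\le1/\epsilon$.

The last input $u_{M+1}$ has one entry for each absolute value in $\Phi$. The terminal constraint requires each entry to bound its absolute value. It also requires that $\Phi$, with these entries substituted, is at most $C+3/4$. These are linear inequalities in $x_N$, and the last input can satisfy them exactly when $\Phi\le C+3/4$.

For a sign vector $\sigma$ we have $|v_j-G\sigma_j|\ge G-v_j\sigma_j$, with equality if $|v_j|\le G$. Also $\big|\,|g_{ij}|\sigma_i+g_{ij}\sigma_j\big|=|g_{ij}|+g_{ij}\sigma_i\sigma_j$. Therefore

$$\Phi(v,\sigma)\ge C+\Pi,\qquad\text{with equality if }\|v\|\le G. \tag{13}$$

For (i), use $v_j=v_j^*(w_1,\dots,w_{j-1})$, which is a function of $x_j$. Let $\sigma$ have independent $\pm1$ entries with means $w_1,\dots,w_M$. Multilinearity, Jensen's inequality, (13) and Lemma 2(i) give

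$$\Phi(v^*(w),w)\le\mathbb E\,\Phi(v^*(\sigma),\sigma)\le C+2/3.$$

For (ii), put $r=1-\epsilon/8$. Let $w_j=r\sigma_j$ for $1\le j\le M$, and let the other disturbances be zero. Suppose that $\chi(y)v_{\ell+1}\le0$ for some $y=(\sigma_1,\dots,\sigma_\ell)$. By (8) and Lemma 2(ii), applied to the hedges $v/r$, the opponent can force $\Pi\ge1$. Then

$$\Phi(v,r\sigma)=r\,\Phi(v/r,\sigma)\ge r(C+1)\ge C+7/8,$$

and the constraint fails. Hence $v_{\ell+1}$ has the sign $\chi(y)$ for every $y$. Simulating the loop up to time $\ell+1$ gives the required circuit.

For the last claim, use the modified game from the proof of Theorem 6. The resulting instance is feasible if $J_0\le1/3$. It is infeasible if $J_0=1$, by (13) and Lemma 2(ii). ∎

## VI. Illustrative Example

A small game shows how a computation is forced into the input. Let $M=4$, $\mathcal I=\{3\}$ and

$$g(\sigma)=1-\tfrac14(\sigma_1+\sigma_2+\sigma_3-2\sigma_4-1)^2,$$

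reduced using $\sigma_j^2=1$. Then $G=8$ and $\epsilon=1/48$. Maximizing over $\sigma_4$ gives $J_3=(1+\sigma_1\sigma_2\sigma_3)/2$, so $J_0=1/2$ and $v_3^*=\sigma_1\sigma_2/2$. By Theorem 4, the associated single-input plant is stabilizable at radius $1$ for every $R$.

Now restrict the parameter to $|\delta_k|\le1/R$. Against a hedge $v_3$, the best choice of the signs $\sigma_3,\sigma_4$ gives

$$\frac{m^+}{m}=1+\frac1{48}\Big(\Big|v_3-\frac{\sigma_1\sigma_2}{2}\Big|-\frac14\Big).$$

The exact hedge yields the factor $191/192$. A zero hedge, or one of the wrong sign, yields at least $193/192$. To make the track shrink, the controller must output the parity of two bits chosen by the uncertainty, however large $R$ is. Lemma 3 replaces this parity by a PSPACE-complete function.

## VII. Conclusion

For linear plants with one time-varying parameter and decay margin $\lambda$, a linear gain tolerates a fraction $\lambda^{1/2}$ of the uncertainty range. Efficient deterministic digital controllers can guarantee a better exponent if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, in which case they can tolerate the full range. Unless that inclusion holds, offline computation cannot remove the worst-case trade between online cost and conservatism in RMPC.

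The hard plants have many states and inputs and a repeated parameter, so the result is consistent with the good performance reported in [1] on small examples. The corresponding thresholds for single-input plants, a single uncertainty channel and constant unknown parameters are not determined here.
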